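# Sharp Limits of the ν-Property for Regression Ensembles in Infinite Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear programming (LP) regression ensembles, the parameter ν is meant to set both the fraction of training patterns outside the ε-tube and the fraction not inside it. We determine what remains of this property when the capacity of the hypothesis space is unrestricted. We consider i.i.d. data with integrable targets, fixed parameters, hypothesis spaces that are compact on each sample, and optimal solutions with a tube of positive width. The second fraction can then stay arbitrarily close to 1. The first still converges to ν almost surely, for every uniformly bounded hypothesis space, if the noise is continuous. If the noise has a bounded density, the expected shortfall $\delta_N$ of the first fraction at sample size $N$ satisfies $\sum_N\delta_N^2/N<\infty$, with a bound independent of the hypothesis space. We prove a matching lower bound for ν = 1/2: every nonincreasing sequence with a finite sum is eventually exceeded in some example. The critical rate is therefore $(\log N)^{-1/2}$. For bounded hypotheses and continuous noise, the known bound of $N$ hypotheses in an optimal ensemble improves to $(1-\nu+o(1))N$, and the constant $1-\nu$ is best possible.

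**Keywords:** Ensemble Learning, Regression, ν-Property, Semi-Infinite Programming, Lower Bounds

## 1. Introduction

Rätsch, Demiriz and Bennett (2002) construct regression ensembles

$$f(x)=b+\sum_j\alpha_jh_j(x),\qquad \alpha_j\ge0,\quad h_j\in\mathcal H,$$

by minimizing an $\ell_1$-regularized ε-insensitive loss over a possibly infinite hypothesis space $\mathcal H$. Their Corollary 4 states that $N$ hypotheses suffice for $N$ training patterns.

The tube size ε is a variable of their program, and the user controls it through a parameter ν. The justification is their Proposition 2, the *ν-property*, quoted from Smola et al. (1999) for the finite LP. If ε > 0, then at most a fraction ν of the patterns lie outside the tube, and at least a fraction ν lie outside it or on its boundary. Under continuous noise, both fractions converge to ν.

The two inequalities follow from duality and extend to infinite hypothesis spaces. Convergence is harder to extend, because an ensemble of $N$ hypotheses has enough freedom to put every pattern on the boundary. The usual proofs exclude this by limiting the capacity of $\mathcal H$, but the semi-infinite program imposes no such limit.

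We show how far these results can be improved without a capacity condition. Throughout, the parameters are fixed as $N$ grows, the targets are integrable, and we consider optimal solutions with ε > 0. Call ν minus the fraction of patterns outside the tube the *deficit*.

- The deficit tends to zero almost surely for every uniformly bounded $\mathcal H$ and continuous noise, even if $\mathcal H$ is not learnable (Theorem 6).
- For noise of bounded density, the squared expected deficit is summable against $1/N$, uniformly in $\mathcal H$ and in the regularization constant (Theorem 4). For ν = 1/2 and nonincreasing rates, this is the only restriction (Theorem 10).
- The fraction of patterns not inside the tube can stay arbitrarily close to 1 (Theorem 9).
- For bounded $\mathcal H$ and continuous noise, $(1-\nu+o(1))N$ hypotheses suffice, and the constant is optimal (Corollary 7 and Theorem 9).

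Section 2 sets up the problem and reviews earlier arguments. Section 3 proves the statements that hold without a capacity condition. Section 4 constructs the examples that show them to be sharp. Table I lists the notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $n,N$ | counter and number of patterns |
| $X,\ \mathcal H(X)$ | training inputs; the vectors $(h(x_n))_n$ for $h\in\mathcal H$ |
| $C,\nu,\varepsilon$ | regularization constant, tube parameter, tube size |
| $a,\ \xi_n$ | penalty and slacks of a solution |
| $\theta,\ e_X(\theta)$ | dual weights and the largest edge |
| $U_N(\lambda)$ | optimal value with weight λ on the penalty |
| $D_N$ | largest deficit at sample size $N$ |
| $\rho,\sigma$ | bound on the density of $y$ given $x$; mean absolute target |

## 2. LP Regression and the ν-Property

### 2.1. Primal and Dual Problems

Let $(x_n,y_n)$ be i.i.d., with inputs in a Borel subset $\mathcal X$ of a Euclidean space. Write $P$ for the input distribution, and assume $\sigma=\mathbb E|y|<\infty$. Fix $C>0$ and $0<\nu<1$.

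We always assume that $\mathcal H=-\mathcal H$, that $\mathcal H(X)$ is compact for each finite sample, and that

$$e_X(\theta)=\max_{h\in\mathcal H}\sum_n\theta_nh(x_n)$$

is Borel measurable in $X$. The sum being maximized is the *edge* of $h$. These assumptions make the problem well posed, and they allow $\mathcal H$ to shatter every sample.

A solution consists of a finite ensemble $f$ and a number $\varepsilon\ge0$. Its residuals, slacks and penalty are

$$r_n=y_n-f(x_n),\qquad \xi_n=(|r_n|-\varepsilon)_+,\qquad a=\|\alpha\|_1/C+\nu\varepsilon .$$

A pattern is an *error*, on the *boundary*, or *inside* if $|r_n|$ is greater than, equal to, or less than ε, respectively. A hypothesis is *used* if its coefficient is positive. For $\lambda>0$ put

$$U_N(\lambda)=\min\Big\{\lambda a+\sum_{n=1}^N\xi_n\Big\}.\tag{1}$$

For $\lambda=N$ this is problem (7) of Rätsch et al. (2002), multiplied by $N/C$. "Optimal" refers to this case unless another λ is named.

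**Lemma 1 (Duality).** *The minimum in (1) is attained, and*

$$U_N(\lambda)=\max\Big\{\langle\theta,y\rangle:\ \|\theta\|_\infty\le1,\ \sum_n\theta_n=0,\ \|\theta\|_1\le\lambda\nu,\ e_X(\theta)\le\lambda/C\Big\}.\tag{2}$$

*Every minimizer of (1) and every maximizer of (2) satisfy the following.*

1. *Errors have $\theta_n=\operatorname{sign}r_n$. If $\theta_n>0$ then $r_n\ge\varepsilon$, and if $\theta_n<0$ then $r_n\le-\varepsilon$.*
2. *If $\varepsilon>0$, then $\|\theta\|_1=\lambda\nu$.*
3. *Every used hypothesis has edge $e_X(\theta)=\lambda/C$.*

*Proof.* The pairs $(\|\alpha\|_1,\sum_j\alpha_jh_j(X))$ form the closed convex cone over the compact set $\operatorname{conv}\mathcal H(X)$. The objective is coercive in this pair, $b$ and ε, so the minimum is attained.

Insert $\xi_n=\max_{|\theta_n|\le1}(\theta_nr_n-|\theta_n|\varepsilon)$ and apply the minimax theorem to obtain (2). For feasible θ, the difference between the two objectives is

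$$\sum_j\alpha_j\big(\lambda/C-\langle\theta,h_j(X)\rangle\big)+\varepsilon\big(\lambda\nu-\|\theta\|_1\big)+\sum_n\big(\xi_n-\theta_nr_n+|\theta_n|\varepsilon\big).$$

All terms are nonnegative, so they all vanish at optimality. This gives the three statements. □

In particular, there are at most λν errors. Also $U_N(\lambda)$ is convex in $y$, with subgradient θ. It is measurable because rational points are dense in the feasible set of (2).

The deficit of an optimal solution with ε > 0 is

$$\nu-\frac{\#\text{errors}}N=\frac1N\sum_{n\text{ on the boundary}}|\theta_n|.\tag{3}$$

Let $D_N\in[0,\nu]$ be the largest deficit among these solutions, with $D_N=0$ if there is none. Our upper bounds thus hold for any tie-breaking rule. We bound $D_N$ by measurable quantities, so $\mathbb ED_N$ may be read as an outer expectation.

### 2.2. Previous Approaches

We know of three ways to control the boundary patterns. Each depends on the hypothesis space.

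*2.2.1. Counting.* A linear model with $p$ parameters almost surely fits at most $p$ continuously distributed targets exactly. This argument goes back to Koenker and Bassett (1978) for quantile regression, and it covers finite $\mathcal H$. It gives no information when $\mathcal H(X)$ spans $\mathbb R^N$.

*2.2.2. Uniform convergence.* Schölkopf et al. (2000) prove the asymptotic ν-property of support vector regression through covering numbers. Takeuchi et al. (2006) use Rademacher averages for the corresponding property of kernel quantile regression. These proofs require a uniform law of large numbers.

*2.2.3. Leave-one-out arguments.* Gibbs et al. (2025) bound the probability that regularized quantile regression interpolates a pattern, for kernel and Lipschitz classes. Their kernel bound combines stability with a bounded noise density. Campi and Garatti (2023) need no capacity condition to relate the test risk of support vector regression to the number of patterns not inside the tube. However, they do not determine that number.

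We also use a leave-one-out quantity together with a bounded density. Instead of bounding it by stability, we charge it to the growth of the expected optimal value with $N$. That this value is nondecreasing is known in stochastic programming (Mak et al., 1999). Our almost sure result adapts an idea of Talagrand (1987), who showed that failure of the uniform law of large numbers forces shattering on a set of positive measure. We are not aware of an earlier asymptotic ν-property, or a sharp rate for it, without a capacity condition.

## 3. Hypothesis Spaces of Arbitrary Capacity

### 3.1. A Bound Summed over Sample Sizes

Put $v_N=\mathbb EU_N(N)/N$. Let $a_N$ be the largest penalty of an optimal solution, and let $\bar a_N=\mathbb Ea_N$. The variable $a_N$ is the left derivative of $U_N$ at $N$, so it is measurable. The solution $f=0$, $\varepsilon=0$ gives

$$0\le\bar a_N\le v_N\le\sigma.$$

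For $\lambda=N$ the objective is $\sum_n(\xi_n+a)$. Deleting a random pattern and keeping the solution therefore shows that $v_{N-1}\le v_N$.

The first lemma says that a deficit makes it profitable to delete a pattern and refit.

**Lemma 2.** *Suppose that the density of $y$ given $x$ is at most ρ. For $N\ge2$,*

$$(\mathbb ED_N)^2\le8\rho\,G_N,\qquad G_N:=\mathbb EU_N(N)-\mathbb EU_{N-1}(N)-v_N+\bar a_N .$$

*Proof.* Let $\tau_n$ be the decrease in (1) when pattern $n$ is deleted and $\lambda=N$ is kept. Every optimal solution satisfies $\tau_n\ge\xi_n\ge0$.

Fix all data except $y_n$. Then $\tau_n$ is a nonnegative convex function of $y_n$, and $\theta_n=\tau_n'$ for almost every $y_n$. This function has at most two monotone pieces, so for $t>0$,

$$\mathbb E\big[|\tau_n'|\,\mathrm I(\tau_n\le t)\big]\le2\rho t .$$

Boundary patterns have $\xi_n=0$. By (3), the deficit of every optimal solution with ε > 0 is almost surely at most

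$$\frac1N\sum_n|\tau_n'|\,\mathrm I(\tau_n\le t)+\frac1{Nt}\sum_n(\tau_n-\xi_n).$$

Since $\sum_n\xi_n\ge U_N(N)-Na_N$, taking expectations gives $\mathbb ED_N\le2\rho t+G_N/t$. Minimize over $t$. □

The quantity $G_N$ involves $N-1$ patterns with $\lambda=N$, so it does not yet telescope. The next lemma controls the effect of this mismatch. It uses the fact that a fixed fraction of the patterns are not errors.

**Lemma 3.** *Let $k=\lceil128/(1-\nu)^2\rceil$ and $\Psi_M=U_M(M)+a_M-U_M(M+1)$. For $M\ge2k$,*

$$0\le\mathbb E\Psi_M\le(M-k)(v_M-v_{M-k}).$$

*Proof.* Fix $M$ patterns. Take an optimal solution for $\lambda=M$, with penalty $a_M$ and slacks $\xi_n$. Take a second one for $\lambda=M+1$, with penalty $a'$ and slacks $\xi_n'$. Put

$$\delta=a_M-a',\qquad\Delta_n=\xi_n'-\xi_n-\delta,\qquad S=\sum_n\Delta_n .$$

Optimality of the two solutions gives $S\ge0$ and $\Psi_M=\delta-S\ge0$.

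The second solution has at most $(M+1)\nu$ errors. Thus $\Delta_n\le-\delta$ for at least $M(1-\nu)/2$ patterns. The mean $\bar\Delta=S/M$ is nonnegative, so

$$\frac1M\sum_n|\Delta_n-\bar\Delta|=\frac2M\sum_n(\bar\Delta-\Delta_n)_+\ge(1-\nu)\delta .$$

Draw distinct indices $n_1,\dots,n_k,n_1',\dots,n_k'$ uniformly, and write $\mathbb E'$ for expectation over this draw. Put $Z=\sum_i\Delta_{n_i}$. Swapping any $n_i$ with $n_i'$ preserves the distribution. Khintchine's inequality $\mathbb E|\sum_i\pm c_i|\ge\|c\|_2/\sqrt2$ (Szarek, 1976), followed by the Cauchy–Schwarz and Jensen inequalities, gives

$$2\,\mathbb E'|Z|\ge\mathbb E'\Big|\sum_i(\Delta_{n_i}-\Delta_{n_i'})\Big|\ge\sqrt{k/2}\;\mathbb E'|\Delta_{n_1}-\Delta_{n_1'}|\ge\sqrt{k/2}\,(1-\nu)\delta\ge8\delta .$$

Since $\mathbb E'Z\ge0$, we obtain $\mathbb E'Z_+\ge2\delta$. Hence $\mathbb E'(Z-S)_+\ge\delta\ge\Psi_M$.

Now delete $n_1,\dots,n_k$ and set $\lambda=M-k$. The objective of the first solution has mean $\frac{M-k}MU_M(M)$ over the draw. The objective of the second is smaller by $Z-S$. Choose the better solution and average over both the draw and the data:

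$$(M-k)v_{M-k}\le(M-k)v_M-\mathbb E\Psi_M.\qquad\square$$

**Theorem 4 (Square summability of the deficit).** *If the density of $y$ given $x$ is at most ρ, then for every $\mathcal H$ and every fixed $C$,*

$$\sum_{N=1}^\infty\frac{(\mathbb ED_N)^2}N\le\frac{2080\,\rho\sigma}{(1-\nu)^2}.$$

*Proof.* The definitions give

$$G_N=(N-1)(v_N-v_{N-1})+\bar a_N-\bar a_{N-1}+\mathbb E\Psi_{N-1}.$$

For $N>2k$, Lemma 3 yields

$$\frac{G_N}N\le(v_N-v_{N-1})+\frac{\bar a_N-\bar a_{N-1}}N+(v_{N-1}-v_{N-1-k}).$$

The partial sums of the three terms are at most σ, σ and $k\sigma$, using summation by parts for the second. By Lemma 2, the sizes $N>2k$ contribute at most $8(k+2)\rho\sigma$.

The remaining sizes contribute at most $2k\le8k\rho\sigma$, because $\sigma\ge\int_0^\infty(1-2\rho t)_+\,dt=1/(4\rho)$. Finally, $16(k+1)\le2080/(1-\nu)^2$. □

Thus, for a sample size drawn from $\{1,\dots,M\}$ with probability proportional to $1/N$, the expected deficit is $O((\log M)^{-1/2})$, uniformly in $\mathcal H$ and $C$. The hypotheses need not be uniformly bounded.

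### 3.2. Almost Sure Convergence

Theorem 4 leaves room for rare exceptional sample sizes. We now exclude them when $|h|\le1$ for all $h\in\mathcal H$, and we drop the density assumption.

The idea is that any ability to fit noise which persists as $N\to\infty$ amounts to a free choice of values between two measurable functions. A pattern with nonzero weight pushes the ensemble to one of these functions. Its target is then unlikely to be exactly ε away.

Call a pair $u=(u^+,u^-)$ of measurable functions $\mathcal X\to[-1,1]$ a *band* if, for every $m$ and $P^m$-almost every $X$,

$$e_X(\theta)\ge\sum_{n:\,\theta_n\ne0}|\theta_n|\,u^{\operatorname{sign}\theta_n}(x_n)\qquad\text{for all }\theta\in\mathbb R^m.\tag{4}$$

The pair $(0,0)$ is a band. By separability, we can fix a countable set $\mathcal U$ of bands that is dense among all bands in $L^1(P)\times L^1(P)$.

**Lemma 5.** *Assume $|h|\le1$ for all $h\in\mathcal H$. Almost surely, the following holds. For all $N_i\to\infty$, all $g^i\in\operatorname{conv}\mathcal H(x_1,\dots,x_{N_i})$ and all $\eta>0$, there are $u\in\mathcal U$ and a subsequence along which*

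$$\limsup_i\frac1{N_i}\sum_{n\le N_i}\sum_{s=\pm}\big(sg_n^i-u^s(x_n)\big)_+\le\eta .$$

*Proof.* Let $\mathcal A$ be a countable algebra that generates the Borel sets and contains $\{u^s<q\}$ for all $u\in\mathcal U$, signs $s$ and rationals $q$. For $\theta,q\in\mathbb Q^m$ put

$$E_{\theta,q}=\Big\{X\in\mathcal X^m:\ e_X(\theta)<\sum_l|\theta_l|q_l\Big\}.$$

Let $P_N$ be the empirical measure of the inputs. For each measurable $B\subset\mathcal X^m$, the strong law for U-statistics (Hoeffding, 1961) gives $P_N^m(B)\to P^m(B)$ almost surely. We work on the event where this holds for every $m$ and every $B$ in the countable algebra generated by the $E_{\theta,q}$ and the products of sets from $\mathcal A$.

For each sign $s$ and rational $q$, define the measure

$$\mu^i_{s,q}(B)=\frac1{N_i}\#\{n\le N_i:\ x_n\in B,\ sg_n^i>q\}.$$

Pass to a subsequence along which all these measures converge on $\mathcal A$. Each limit is additive and bounded by $P$. It therefore extends to a measure with a density $\phi_{s,q}\le1$ with respect to $P$. Take $\phi_{s,q}=1$ for $q<-1$ and $\phi_{s,q}=0$ for $q\ge1$, and put

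$$w^s(x)=\sup\{q:\phi_{s,q}(x)>0\}.$$

We claim that $w$ is a band. Let θ have nonzero rational entries with signs $s_l$, and let $E=E_{\theta,q}$. If $s_lg^i_{n_l}>q_l$ for all $l$, then $(x_{n_1},\dots,x_{n_m})\notin E$, because $g^i$ is a convex combination of hypotheses. So $\bigotimes_l\mu^i_{s_l,q_l}$ vanishes on $E$ and is bounded by $P_{N_i}^m$. For a finite union $B$ of products of sets from $\mathcal A$, passing to the limit gives

$$\int_B\prod_l\phi_{s_l,q_l}(x_l)\,dP^m\le P^m(B\setminus E).$$

Such sets $B$ approximate $E$ in measure, so the integrand vanishes almost everywhere on $E$. Thus, for almost every $X$, we have $e_X(\theta)\ge\sum_l|\theta_l|q_l$ whenever all $\phi_{s_l,q_l}(x_l)$ are positive. Taking suprema over $q$ and using continuity in θ proves (4).

Choose $u\in\mathcal U$ with $\sum_s\|u^s-w^s\|_{L^1(P)}\le\eta$. For a positive integer $L$, let $q$ run over the multiples of $1/L$ in $[-1,1]$. Then

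$$\frac1{N_i}\sum_n(sg^i_n-u^s(x_n))_+\le\frac1L+\frac1L\sum_q\mu^i_{s,q}(u^s<q).$$

The limit of the right side is at most

$$\frac1L+\frac1L\sum_qP(u^s<q\le w^s)\le\frac2L+\|u^s-w^s\|_{L^1(P)}.$$

Sum over $s$ and let $L\to\infty$. □

**Theorem 6 (Convergence of the fraction of errors).** *Assume that $|h|\le1$ for all $h\in\mathcal H$, and that the distribution of $y$ given $x$ is continuous for almost every $x$. Then $D_N\to0$ almost surely.*

Any other uniform bound on the hypotheses reduces to this case by rescaling $C$.

*Proof.* Put $\omega(t)=\mathbb E\sup_c\Pr(|y-c|\le t\mid x)$. Continuous distribution functions are uniformly continuous, so $\omega(t)\to0$ as $t\to0$ by dominated convergence.

Almost surely, all of the following hold:

- the conclusion of Lemma 5;
- inequality (4) on every initial segment of the sample, for all $u\in\mathcal U$;
- the law of large numbers for $|y|$, and for the events $|sy-c-Au^s(x)|\le t$ with $s=\pm$, $u\in\mathcal U$ and rational $c,A,t$.

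Fix such a sample. Suppose that infinitely many sizes have an optimal solution with ε > 0 and deficit at least $d>0$. For each, write $f(x_n)=b+Ag_n$, where $A=\|\alpha\|_1$ and $g\in\operatorname{conv}\mathcal H(X)$ satisfies $\langle\theta,g\rangle=e_X(\theta)$. This is possible by Lemma 1 if $A>0$, and by choosing $g$ suitably if $A=0$.

The optimal value is at most $\sum_n|y_n|$. Hence $A\le A_0:=C(\sigma+1)$ eventually, and ε and $b$ are bounded. Choose a rational $t>0$ with $\omega(2t)\le d/8$, and put $\eta=dt/(8A_0)$. Pass to a subsequence along which $A,b,\varepsilon$ converge and Lemma 5 holds for some $u$.

For $\theta_n\ne0$, put $s_n=\operatorname{sign}\theta_n$ and $z_n=s_ng_n-u^{s_n}(x_n)$. By (4), $\sum_n|\theta_n|z_n\ge0$. Consequently,

$$\frac1N\sum_n|\theta_n||z_n|\le\frac2N\sum_n(z_n)_+\le2\eta+o(1).$$

A boundary pattern with $\theta_n\ne0$ satisfies

$$s_ny_n=s_nb+\varepsilon+Au^{s_n}(x_n)+Az_n .$$

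Those with $A|z_n|>t$ contribute at most $2A_0\eta/t+o(1)=d/4+o(1)$ to (3).

For the others, choose rationals $c_s,A'$ close to the limits of $sb+\varepsilon$ and $A$. Eventually these patterns satisfy $|sy_n-c_s-A'u^s(x_n)|\le2t$ for one of the two signs. They contribute at most $2\omega(2t)+o(1)\le d/4+o(1)$. The deficit is therefore at most $d/2+o(1)$, a contradiction. □

### 3.3. Size of the Optimal Ensemble

**Corollary 7 (Improved sparseness bound).** *If there is an optimal solution with ε > 0, then there is one that uses at most $(1-\nu+D_N)N$ hypotheses. Under the assumptions of Theorem 6, this is $(1-\nu+o(1))N$ almost surely.*

*Proof.* Among optimal solutions with ε > 0, choose one with the fewest hypotheses, and subject to this, the most boundary patterns.

Suppose it has more hypotheses than boundary patterns. Then some nonzero change of its coefficients leaves $f$ unchanged on all boundary patterns. The objective is locally affine in this direction, and hence locally constant. Orient the direction so that some coefficient decreases. Move until a coefficient vanishes or another pattern reaches the boundary. Either event contradicts our choice.

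The number of hypotheses is therefore at most the number of boundary patterns, which is at most $N-(\nu-D_N)N$. □

## 4. Lower Bounds

In all three examples, $x$ is uniform on $[0,1]$, so the inputs are almost surely distinct. The hypotheses are bounded by 1. Each $\mathcal H(X)$ is finite or a finite union of convergent sequences with their limits, and the assumptions of Section 2.1 hold.

### 4.1. Failure at a Prescribed Sample Size

A bound that is uniform in $C$ cannot be small at any single large sample size. This is why Theorem 4 sums over $N$.

**Proposition 8.** *Let $\mathcal H$ consist of the indicators of single points and their negatives, and let $y$ have a density. Then $D_N=\nu$ almost surely whenever $\nu C+1<N<C$.*

*Proof.* Dual feasibility gives $|\theta_n|\le N/C<1$, so there are no errors. If ε were zero, all but one pattern would need its own hypothesis. Lemma 1 would then give $\|\theta\|_1\ge(N-1)N/C>\nu N$, which is infeasible. □

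### 4.2. Patterns on the Boundary

The next example shows that the second half of the asymptotic ν-property does not extend, and that Corollary 7 is sharp.

**Theorem 9 (Failure for the patterns not inside the tube).** *Let $0<\nu<1$ and $0<\delta<\min(\nu,1-\nu)/2$. There are $C$, a uniformly bounded $\mathcal H$, and a distribution with bounded targets and $\rho=1/2$, with the following property. Almost surely, for all large $N$, every optimal solution has ε > 0, has at most $3\delta N$ patterns inside the tube, and uses at least $(1-\nu-3\delta)N$ hypotheses.*

*Proof.* Let $R=(\nu+\delta,1]$. The target is uniform on $[2,4]$ for $x\in R$ and on $[-1,1]$ otherwise. Put $C=2/\delta$.

For $m=1,2,\dots,\infty$, let $\mathcal H$ contain all functions $(\frac12+\frac1{m+1})\chi$, where χ takes values in $\{-1,0,1\}$ and is supported on a finite set of at most $m$ points of $R$. Dual feasibility gives

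$$\sum_{x_n\in R}|\theta_n|\le2N/C=\delta N.\tag{5}$$

Outside $R$ we have $f=b$. If ε were zero, all but one of the $(\nu+\delta+o(1))N$ patterns there would be errors. This is impossible for large $N$, so ε > 0.

The positive weights now sum to $\nu N/2>\delta N$. By (5), one of them belongs to a pattern outside $R$, and so $b+\varepsilon\le1$.

Every used hypothesis vanishes at every pattern with $\theta_n=0$. Otherwise we could restrict its support to the other sample points and decrease $m$, which would increase its positive edge. A pattern inside the tube thus has $f(x_n)=b$ and $y_n<1$. It cannot lie in $R$.

By (5), the weights outside $R$ have absolute sum at least $(\nu-\delta)N$. Hence at most $(2\delta+o(1))N$ patterns are inside. The set $B$ of boundary patterns then has size at least $(1-\nu-2\delta-o(1))N$.

If $k$ hypotheses are used, the vector $(y_n)_{n\in B}$ lies in the span of $k+2$ vectors with entries in $\{-1,0,1\}$. The two additional vectors correspond to $b$ and ε. For each $N$ there are finitely many such sets $B$ and spans. Since the targets have a density, almost surely $k+2\ge|B|$. □

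### 4.3. The Slowest Possible Convergence

**Theorem 10 (Sharpness of square summability).** *Let $\nu=1/2$ and $C=80$. Let $\delta_N\ge0$ be nonincreasing, with $\sum_N\delta_N^2/N<\infty$. There are a uniformly bounded $\mathcal H$ and a distribution with $|y|\le12$ and $\rho=1/2$ such that, almost surely, for all large $N$, every optimal solution has ε > 0 and deficit at least $\delta_N$.*

The construction has one class of hypotheses for each scale $N\approx4^j$. Class $j$ has an advantage of order $d_j^2$ over the next class. However, it shifts the fit so that a fraction of order $d_j$ of the patterns would leave the tube, and it has a limited budget for pulling them back. The optimum pulls them back only as far as the boundary. The advantages must be summable, but the $d_j$ themselves need not be.

*Proof.* **Construction.** Put $\kappa=10^{-4}$, $K=30/\kappa$ and

$$d_j=\max_{1\le i\le j}(3/4)^{j-i}\big(1/i+K\delta_{4^{i-1}}\big).$$

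This sequence is nonincreasing and satisfies

$$d_{j+1}\ge\tfrac34d_j,\qquad d_j\ge1/j,\qquad d_j\ge K\delta_{4^{j-1}}.$$

It is square summable, because $\sum_i\delta_{4^i}^2<\infty$ by monotonicity. Define

$$c_j=\kappa\sum_{i\ge j}d_i^2,\qquad m_j=\lceil\kappa d_j4^j\rceil .$$

Let $\eta=10^{-7}$. Choose $j_0$ so that $2d_j\le\eta$, $c_j\le\eta$ and $\kappa d_j4^j\ge2$ for $j\ge j_0$. For these $j$ we have $m_{j+1}\ge2m_j$ and $m_j\le2\kappa d_j4^j$.

Divide $[0,1]$ into five intervals as in Table II. Class $j\ge j_0$ consists of the functions in the last column, for all sets $S\subset I_1$ and $T\subset I_2$ with $|S|\le m_j$ and $|T|\le4^j$.

*Table II. The distribution and the hypotheses of class $j$*

| Interval | Length | $y$ uniform on | $h(x)$ |
|---|---|---|---|
| $I_+$ | $1/8$ | $[0,2]$ | $1$ |
| $I_-$ | $1/8$ | $[-2,0]$ | $-1$ |
| $I_1$ | $1/8$ | $[-2,0]$ | $d_j\,(3\,\mathrm I(x\in S)-1)$ |
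| $I_2$ | $1/8$ | $[10,12]$ | $c_j\,\mathrm I(x\in T)$ |
| $I_3$ | $1/2$ | $[-12,-10]$ | $0$ |

Class ∞ consists of the function $h_\infty$ that equals $\pm1$ on $I_\pm$ and vanishes elsewhere. Every member of a class is uniformly within η of $h_\infty$. Let $\mathcal H$ contain all classes and their negatives.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the empirical frequencies of the events $\{x\in I,\ y>t\}$ and $\{x\in I,\ y\ge t\}$ are almost surely within $O(N^{-1/3})$ of their probabilities. This holds uniformly over the five intervals and all $t$.

Fix a large $N$, an optimal solution and a dual maximizer θ. Define $J$ by $4^{J-1}<N\le4^J$.

**Step 1: the position of the tube.** Put $\beta^\pm=b\pm\varepsilon$, and let $A$ be the value of $f-b$ on $I_+$. Consider the convex function

$$F(A,\beta^+,\beta^-)=\frac{|A|}{80}+\frac{\beta^+-\beta^-}4+\mathbb E(y-Ah_\infty-\beta^+)_++\mathbb E(\beta^-+Ah_\infty-y)_+ .$$

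Let $Q$ be the cube with centre $(0.9,0,-11)$ and half-side $0.1$. On $Q$ the gradient of $F$ is

$$\Big(\frac{A-0.9}8,\quad\frac{\beta^+}8-\frac{(-\beta^+)_+}{16},\quad\frac{\beta^-+11}4\Big).$$

So $F$ exceeds its central value by at least $1/1600$ on the surface of $Q$. Its empirical version $F_N$ is convex and almost surely converges uniformly on $Q$. For large $N$, it therefore exceeds its central value by at least $1/2000$ everywhere outside $Q$.

The central value of $F_N$ is the objective per pattern of a solution that uses only $h_\infty$. Our optimal solution has $\|\alpha\|_1\le12C=960$, so its objective per pattern is at least $F_N(A,\beta^+,\beta^-)-960\eta$. Since $960\eta<1/2000$, it follows that $(A,\beta^+,\beta^-)\in Q$.

In particular, ε > 5. All patterns in $I_2$ have $\theta_n=1$. Negative weights occur only in $I_3$, and positive weights only outside $I_3$.

Since $A>0$, a member of some class is used, with edge $N/80$. The edges of all members of all classes differ from this by at most $2\eta N$, so their negatives are not used. Hence $\|\alpha\|_1=A\ge0.8$.

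Put $\mu=\frac1N\sum_{x_n\in I_1}\theta_n\ge0$. The positive weights sum to $N/4$. Counting them on $I_+\cup I_-$, on $I_2$ and on $I_1$ gives

$$\frac14=\frac{1-\beta^+}8+\frac18+\mu+O(N^{-1/3}),$$

that is,

$$\beta^+=8\mu+O(N^{-1/3}).\tag{6}$$

**Step 2: the classes in use.** Let $N_2$ be the number of patterns in $I_2$. Let $\Theta(m)$ be the largest sum of at most $m$ weights in $I_1$. If $e_\infty$ is the edge of $h_\infty$, the largest edge in class $j$ is

$$e_j=e_\infty+c_j\min(4^j,N_2)+d_j\big(3\Theta(m_j)-N\mu\big).\tag{7}$$

For $j\ge2J$, both $m_j$ and $4^j$ exceed $N$. Then $e_j=e_\infty+c_jN_2+2d_jN\mu$, which decreases strictly to $e_\infty$. So only classes $j\le2J$ are used.

Write $j(h)$ for the class of a used hypothesis and $\alpha_h$ for its coefficient. We obtain

$$\bar d:=\sum_h\alpha_hd_{j(h)}\ge0.4/J.\tag{8}$$

**Step 3: there are no errors in $I_1$.** Suppose that $L\ge1$ patterns in $I_1$ have $\theta_n=1$. If a used class $j$ had $L\ge2m_j$, then (7) would give

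$$e_{j+1}-e_j\ge-\kappa d_j^24^j+3m_j(2d_{j+1}-d_j)\ge-\kappa d_j^24^j+\tfrac32m_jd_j>0.$$

This contradicts Lemma 1. Hence $m_j>L/2$ for every used class.

A used hypothesis maximizes the edge, so its set $S$ contains $\min(m_j,L)\ge L/2$ of these $L$ patterns. Its average over them is at least $d_j/2$. One of the patterns therefore has $f(x_n)-b\ge\bar d/2$, and Lemma 1 gives

$$0\ge y_n\ge\beta^++\bar d/2 .$$

For large $N$ this contradicts (6) and (8). Thus every pattern of positive weight in $I_1$ lies on the boundary. By (3), the deficit is at least μ.

**Step 4: a lower bound on μ.** If a class $j>J$ is used, then (7) gives

$$0\le e_j-e_J\le-\kappa d_J^2N_2+3d_JN\mu .$$

Since $N_2\ge N/10$, we get $\mu\ge\kappa d_J/30$.

Otherwise all used classes have $j\le J$. Then $\bar d\ge0.8d_J$, and all their sets $S$ have at most $m_J$ points. On $I_1$, the numbers $f(x_n)-b+\bar d$ are nonnegative and sum to at most $3\bar dm_J$. So the number of patterns in $I_1$ with $f(x_n)-b>-\bar d/2$ is at most

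$$6m_J\le48\kappa d_JN .$$

The number of patterns in $I_1$ with $y_n>-d_J/5$ is $(1+o(1))d_JN/80$, which is larger. Some pattern therefore has both $y_n>-d_J/5$ and $f(x_n)-b\le-0.4d_J$. By Step 3 it is not an error, so $\beta^+\ge d_J/5$. Equation (6) again gives $\mu\ge\kappa d_J/30$ for large $N$.

In both cases the deficit is at least $d_J/K\ge\delta_{4^{J-1}}\ge\delta_N$. □

Theorems 4 and 10 together give an exact criterion.

**Corollary 11 (Attainable rates).** *Let ν = 1/2, and let $\delta_N\ge0$ be nonincreasing. The following are equivalent.*

1. *For some $\mathcal H$, some fixed $C$, and some distribution with integrable targets and bounded conditional density, almost surely $D_N\ge\delta_N$ for all large $N$.*
2. $\sum_N\delta_N^2/N<\infty$.

*Proof.* The first statement implies $\mathbb ED_N\ge\delta_N/2$ for large $N$, so Theorem 4 gives the second. The converse is Theorem 10. □

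For example, the deficit can stay above $(\log N)^{-1/2}(\log\log N)^{-1}$. It cannot stay above any positive multiple of $(\log N)^{-1/2}$.

## 5. Conclusion

The two halves of the asymptotic ν-property behave differently in infinite hypothesis spaces. The fraction of patterns not inside the tube can remain far from ν. For bounded hypotheses, continuous noise and a tube of positive width, the fraction of errors converges to ν whatever the capacity. Under a bounded noise density, the possible rates are governed by square summability over the logarithm of the sample size. The same analysis identifies $1-\nu$ as the best asymptotic constant in the sparseness bound of Rätsch et al. (2002) for this setting.

These statements concern training patterns and make no claim about test error. The parameters are held fixed, and Proposition 8 shows that convergence can fail when $C$ grows in proportion to $N$. Our examples use hypotheses that change at individual points. It remains open whether a base learner in common use has comparably slow convergence, and what the best dependence on ν is in Theorem 4.
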